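# The Working Precision of Uncoupled Iterations for the Inverse Principal $p$-th Root of Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits the iteration of Richters, Lass, Walther, Plessl and Kühne needs in order to reach $A^{-1/p}$, where $p\ge2$. The matrix $A$ is symmetric with spectrum in $[1/\kappa,1]$, the iteration starts at the identity, and every step may be perturbed by an arbitrary matrix of norm at most $2^{-\ell}$. Let the order of expansion $q$ satisfy a scalar convergence condition, which always holds for $q\le4$. We prove that, for a fixed accuracy,
$$\ell=\frac{p-1}{2p^2}\,\frac{(\log_2\kappa)^2}{\log_2\bigl(1+(q-1)/p\bigr)}+O(\log\kappa)$$
is necessary and sufficient. No fixed rewriting of the iteration by sums, products and inverses removes the quadratic term, and we determine the infimum of its coefficient over all such rewritings. A modified iteration with a step-dependent scalar does remove it, without an auxiliary matrix sequence and without additional multiplications per step.

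## 1 Introduction

Iterations that invert a matrix by multiplications alone go back to Schulz [1]. Their extensions to inverse $p$-th roots are used for the orthogonalization of orbitals in electronic structure theory [2] and for preconditioning in machine learning [3]. Richters et al. [2] combined several of these schemes into one family with an order of expansion $q\ge2$. In the form used for their matrix experiments, it reads
$$B_{k+1}=h_{p,q}(B_k^pA)\,B_k,\qquad h_{p,q}(m)=1+\frac1p\sum_{i=1}^{q-1}(1-m)^i. \tag{1.1}$$

One of their tables [2, Table 8] raises a question. For $p=4$, $q=2$ and double precision, the computation ends after 11 steps, whether the condition number is $10^3$, $10^6$ or $10^9$. In the last two cases no digit of the result is correct. The final error also decreases when $q$ is increased. Iterations of this type are known to be unstable near the solution, but this accounts for neither observation. The failing runs never come near the solution, and the derivative of (1.1) at the solution does not depend on $q$.

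We therefore ask how much precision is needed to get to the solution, and whether a better formula for the same scalar iteration would need less. We measure precision against worst-case perturbations of the iterates, for spectra in $[1/\kappa,1]$ and $B_0=I$. For the class of convergent scalar iterations in Definition 2.1, we obtain the following.

* The number of bits grows like $(\log\kappa)^2$. Theorem 3.1 gives the exact leading coefficient for every position of $A$ within the product $B^pA$, and the dependence on the target accuracy.
* The growth is at least quadratic for every fixed formula built from sums, products and inverses. Theorem 3.2 gives the infimum of the leading coefficient.

Theorem 3.3 then shows that a damped iteration, with the same cost per step as (1.1) for $q=2$, needs only $O(\log\kappa)$ bits at fixed accuracy.

Section 2 reviews earlier work and fixes the definitions. Section 3 contains the theorems and their proofs. In Section 4 we compare the analysis with the data of [2].

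## 2 Previous Work

Laasonen [4] noted that the simplified Newton iteration for the matrix square root is sensitive to rounding. Higham [5] traced this to perturbations that do not commute with $A$, and showed that they can grow near the solution once the condition number exceeds 9. Corresponding criteria are due to Smith [6] for $p$-th roots and to Bini, Higham and Meini [7] for the iteration
$$B_{k+1}=\tfrac1p\bigl[(p+1)B_k-B_k^{p+1}A\bigr]. \tag{2.1}$$
Higham [8] also showed that formulas which agree on commuting matrices can differ in stability.

The established remedy is to couple the iterate with a second matrix sequence, as done by Iannazzo [9], Guo and Higham [10] and Gawlik [11]. For $p=2$ one can also use transposes and compute an inverse factor [12]. Our lower bounds concern uncoupled iterations without transposes and do not apply to these methods.

The stability criteria above examine the Fréchet derivative at the limit [13, Sec. 4.9]. They do not give the error growth accumulated on the way there. Lass, Kühne and Plessl [14] studied (2.1) in reduced precision by simulation. Gao, Kressner and Shao [15] recently analyzed a mixed precision method that avoids the simplified iteration by solving Sylvester equations. Closest in aim is Colbrook's analysis of whole trajectories of Newton's iteration for the matrix sign function [16, Cor. 3.4], for which logarithmically many bits suffice. We are not aware of an earlier determination of the precision required by an uncoupled root iteration, or of a lower bound on it that covers all its reformulations.

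We now give the definitions. Throughout, $p\ge2$ is an integer. For a function $h$ and $0<a\le1$, put
$$b_0(a)=1,\qquad m_k(a)=b_k(a)^pa,\qquad b_{k+1}(a)=h(m_k(a))\,b_k(a).$$
Then $m_0=a$ and $m_{k+1}=f(m_k)$, where $f(m)=m\,h(m)^p$.

**Definition 2.1.** A real rational function $h$ is *admissible* if there is an interval $J=[0,\bar m]$ with $\bar m\ge1$ such that

1. $h$ is finite and positive on $J$, $\gamma:=h(0)>1$, and $f(J)\subseteq J$;
2. the iterates of $f$ converge to 1 from every point of $(0,\bar m]$;
3. $f-1$ has a zero of some order $\nu\ge2$ at $1$.

It follows that $h(1)=1$ and $h'(1)=-1/p$. Since $f$ has no fixed point in $J$ other than 0 and 1, we have $f(m)>m$ on $(0,1)$. For the same reason the divided difference of $h$ satisfies
$$h[m,1]\ne0\qquad\text{for all } m\in J. \tag{2.2}$$

**Definition 2.2.** A *formula* $\Phi(B,A)$ is a finite expression built from $B$, $A$ and $I$ by real linear combinations, products and inverses. It *realizes* $h$ if, for all scalars $a,b>0$ with $b^pa\in J$, it is defined and equals $b\,h(b^pa)$.

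For symmetric $A$ with spectrum in $(0,1]$ and $B_0=I$, all formulas realizing $h$ generate the same exact iterates $B_k=b_k(A)$.

**Definition 2.3.** A *run with $\ell$ bits* is a sequence
$$\hat B_0=I,\qquad \hat B_{k+1}=\Phi(\hat B_k,A)+E_{k+1},\qquad \|E_{k+1}\|_F\le u:=2^{-\ell}.$$
It *succeeds* if some iterate is defined and satisfies $\|\hat B_k-A^{-1/p}\|_2\le\varepsilon\|A^{-1/p}\|_2$. We write $\ell_\Phi(\kappa,\varepsilon)$ for the infimum of all $\ell$ such that every run succeeds, for every $n$ and every symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $[1/\kappa,1]$.

*Remark 2.1.* Success at any step counts, so our lower bounds hold for every stopping rule. They concern the worst perturbations of a given size and not a particular rounding rule. For inverse-free formulas, the usual bounds for floating-point matrix products turn our upper bounds into mantissa lengths, at the price of $O(\log(n\kappa))$ further bits. The model is orthogonally invariant, so we may take $A$ diagonal in all proofs.

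## 3 Precision of the Iteration

From now on $h$ is admissible, $0<\varepsilon\le1/4$, and
$$N=\frac{\log\kappa}{p\log\gamma},\qquad T=\log_\nu\log_2\frac1\varepsilon .$$
Unless stated otherwise, the positive constants $c,C$ and those implied by $O$ and $\asymp$ depend only on $p$, $h$ and the formula. We always assume that $\kappa$ exceeds such a constant, and we write $x_+=\max(x,0)$.

Our first result concerns the formulas
$$\Phi_j(B,A)=h(B^{p-j}AB^j)\,B,\qquad 0\le j\le p,$$
where $h$ is evaluated as a quotient of coprime polynomials.

**Theorem 3.1.** *Let $h$ be admissible and $d=\max(j,\,p-1-j)$. Then*
$$\ell_{\Phi_j}(\kappa,\varepsilon)=\log_2\frac1\varepsilon+\frac{d}{2p^2}\,\frac{(\log_2\kappa)^2}{\log_2\gamma}+\frac dp\,T\log_2\kappa+O(\log\kappa+T). \tag{3.1}$$

*Remark 3.1.* By transposition, (3.1) also holds for the mirrored formula $B\,h(B^jAB^{p-j})$. Thus $d=p-1$ for (1.1) and $d=p$ for (2.1). Placing $A$ in the middle, with $j=\lfloor p/2\rfloor$, gives $d=\lfloor p/2\rfloor$.

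### 3.1 The Scalar Case

An eigenvalue of $B_k$ first grows by a factor of about $\gamma$ per step and then converges rapidly. We need a uniform version of this fact.

**Lemma 3.1.** *Write $a=\gamma^{-ps}$ with $s\ge0$. Uniformly in $s$ and $k$,*
$$b_k(a)\asymp\gamma^{\min(k,s)},\qquad m_k(a)\asymp\gamma^{-p(s-k)_+},\qquad |1-m_k(a)|\le C\exp(-c\,\nu^{k-s}). \tag{3.2}$$
*Moreover, there is an $a_*\in[1/\kappa,C/\kappa]$ such that $|1-m_k(a_*)^{1/p}|\le\varepsilon$ implies $k\ge N+T-C$.*

*Proof.* Choose $\delta\in(0,1/2)$ so small that $h\ge(1+\gamma)/2$ on $[0,\delta]$ and that
$$c\,|1-m|^\nu\le|1-f(m)|\le C|1-m|^\nu\le\tfrac12|1-m| \tag{3.3}$$
on $\mathcal U=\{m\in J:|1-m|<\delta\}$.

Let $k_1$ be the first index with $m_{k_1}\ge\delta$. Before this index $m_k$ grows at least geometrically, so $\sum_{k<k_1}m_k\le C$. Since $\log h(m)=\log\gamma+O(m)$, we obtain $b_k\asymp\gamma^k$ for $k\le k_1$. Together with $m_{k_1}\asymp1$, this gives $k_1=s+O(1)$.

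By compactness, every orbit starting in $[\delta,\bar m]$ enters the invariant set $\mathcal U$ within a bounded number of steps. As $h$ is bounded below on $J$, we have $m_k\asymp1$, and hence $b_k\asymp\gamma^s$, for all $k\ge k_1$. Iterating the upper bound in (3.3) gives the last estimate of (3.2) after the entry into $\mathcal U$. Before the entry we have $k\le s+C$, and the estimate is trivial.

For the final assertion, fix $\xi_0\in\mathcal U$ with $\xi_0<1$. The intermediate value theorem gives $\xi_{i+1}\in(0,\xi_i)$ with $f(\xi_{i+1})=\xi_i$. The $\xi_i$ decrease to a fixed point, which must be 0, and $\xi_i/\xi_{i+1}\le C$. Let $a_*=\xi_i$ be the last term that is at least $1/\kappa$. Then $a_*\le C/\kappa$ and $m_i(a_*)=\xi_0$, so $i\ge N-C$ by (3.2). The orbit increases up to step $i$, and afterwards the lower bound in (3.3) applies. Hence
$$|1-m_k(a_*)|\ge\exp\bigl(-C\nu^{(k-i)_+}\bigr)\qquad\text{for all }k.$$
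If $|1-m_k(a_*)^{1/p}|\le\varepsilon$, it follows that $(k-i)_+\ge T-C$. Also $m_k(a_*)\ge(3/4)^p$, so $k\ge N-C$ by (3.2). Whether $k\ge i$ or $k<i$, these inequalities give $k\ge N+T-C$. ∎

By (3.2) there is an integer
$$K=N+T+O(1)\quad\text{with}\quad\|B_K-A^{-1/p}\|_2\le\tfrac\varepsilon2\|A^{-1/p}\|_2 \tag{3.4}$$
for all matrices under consideration. Since $\|A^{-1/p}\|_2\ge1$, a run succeeds if $\|\hat B_K-B_K\|_F\le\varepsilon/2$.

Next we check that the theory covers (1.1). The hypothesis below is the one-step test evaluated numerically in [2, Table 1].

**Proposition 3.1.** *Let $h=h_{p,q}$ and suppose that $\bar m:=\max_{[0,1]}f<2$. Then $h$ is admissible, with $\gamma=1+(q-1)/p$ and $\nu=2$. The hypothesis holds for every $p\ge2$ if $q\le4$.*

*Proof.* Put $r=1-m$, $r'=1-f(m)$ and $\sigma=r+\dots+r^{q-1}$, so that $h=1+\sigma/p$.

For $-1<r<0$ we have $r\le\sigma<0$. Hence $0<h<1$ and $r'>r$. Bernoulli's inequality gives $f\ge(1-r)(1+\sigma)=1-r^q$, so $|r'|<|r|$. In addition,
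$$f\ge(1+|r|)(1-|r|/p)^p\ge(1+|r|)(1-|r|/2)^2\ge\tfrac12 .$$

For $0<r<1$ we have $h>1$ and $r'<r$. If $r\le1/2$, then $y=r/(1-r)\le1$ and $h^p\le e^y<1+2y$. This gives $f<1+r$, that is, $r'>-r$.

Consequently $J=[0,\bar m]$ and $[1/2,\bar m]$ are invariant. On the second interval $|1-m|$ strictly decreases unless $m=1$, so all orbits in it converge to 1 by compactness. An orbit cannot remain in $(0,1/2)$, since it would increase to a fixed point.

The expansion of $\log f$ in $r$ begins with $-\frac{p+1}{2p}r^2$ for $q=2$ and with $\frac{p-1}{2p}r^2$ for $q\ge3$. Thus $\nu=2$. Finally, for $q\le4$ and $0\le r<1$,
$$\log f\le\log(1-r)+r+r^2+r^3\le\frac{r^2}2+\frac{2r^3}3-\frac{r^4}4-\frac{r^5}5-\frac{r^6}6\le\frac{11}{20}<\log2,$$
because the polynomial is increasing on $[0,1]$. ∎

*Remark 3.2.* The simplified Newton iteration $X_{k+1}=\frac1p[(p-1)X_k+X_k^{1-p}A]$, $X_0=I$, is another special case. Without any use of commutativity, $B_k=X_k^{-1}$ follows $\Phi_0$ with $h(m)=p/(p-1+m)$. The inequality of arithmetic and geometric means gives $m<f(m)<1$ on $(0,1)$, and $h$ is admissible with $\gamma=p/(p-1)$ and $\nu=2$. For the square root, with perturbations and a fixed accuracy measured on $X_k^{-1}$, the requirement is $\frac18(\log_2\kappa)^2+O(\log\kappa)$ bits.

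### 3.2 The Matrix Case

We use the standard device of evaluating a matrix function on a triangular matrix [13, Ch. 3]. If a formula $\Phi$ is defined at the scalar pairs $(x,a)$ and $(y,a')$, then
$$\Phi\left(\begin{pmatrix}x&e\\0&y\end{pmatrix},\begin{pmatrix}a&0\\0&a'\end{pmatrix}\right)=\begin{pmatrix}\Phi(x,a)&e\,\mu_\Phi(x,a;y,a')\\0&\Phi(y,a')\end{pmatrix}. \tag{3.5}$$
The *multiplier* $\mu_\Phi$ is linear in $\Phi$ and is determined by $\mu_B=1$, $\mu_A=\mu_I=0$ and
$$\mu_{FG}=F(x,a)\,\mu_G+\mu_F\,G(y,a'),\qquad \mu_{F^{-1}}=-\frac{\mu_F}{F(x,a)\,F(y,a')}. \tag{3.6}$$

These are also the entrywise rules of differentiation at diagonal matrices. For $A=\operatorname{diag}(a_i)$, the derivative $D_k$ of $\Phi(\cdot,A)$ at $B_k$ therefore multiplies the entry $(i,i')$ by $\mu_\Phi(b_k(a_i),a_i;b_k(a_{i'}),a_{i'})$. With respect to the Frobenius norm, the norm of an entrywise multiplication is the largest modulus of its factors. Note also that (3.5) is exact for every $e$, so our lower bounds involve no linearization.

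Put $m=x^pa$, $m'=y^pa'$ and $t=x/y$. From $\mu_{B^r}=\sum_{i=0}^{r-1}x^iy^{r-1-i}$ and $\mu_{h(M)}=h[m,m']\,\mu_M$, where $M=B^{p-j}AB^j$, we obtain
$$\mu_{\Phi_j}=h(m)+h[m,m']\Bigl(m'\sum_{i=0}^{p-1-j}t^i+m\sum_{i=1}^{j}t^{-i}\Bigr). \tag{3.7}$$
At the solution, where $m=m'=1$, this is independent of $h$.

In all formulas used for upper bounds, the only matrices inverted are of the form $Q(B^{p-j}AB^j)$, where the polynomial $Q$ has no zero in $J$. At $B=B_k$ these matrices are symmetric and have bounded inverses. Moreover, $\|A\|_2\le1$ and $\|B_k\|_2\le C\kappa^{1/p}$. The product rule and the Neumann series thus give a constant $\beta$, independent of $n$, such that
$$\Phi(B,A)\text{ is defined and }\|D_B^2\Phi(B,A)\|\le\kappa^{\beta}\quad\text{whenever }\|B-B_k\|_F\le\kappa^{-\beta}. \tag{3.8}$$
This remains true if $\beta$ is increased.

*Proof of Theorem 3.1.* Put $\rho_k=\gamma^{d\min(k,N)}$. For any integer $K'=N+T+O(1)$,
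$$\log_2\prod_{k<K'}\rho_k=d\Bigl(\frac{N^2}2+NT\Bigr)\log_2\gamma+O(N). \tag{3.9}$$
Since $N\log_2\gamma=\frac1p\log_2\kappa$, the main term is the sum of the second and third terms of (3.1).

*Upper bound.* By (3.2), the ratio of any two eigenvalues of $B_k$ is at most $C\gamma^{\min(k,N)}$. Hence (3.7) gives $\|D_k\|\le C\rho_k$. Write $\Delta_k=\hat B_k-B_k$. As long as $\|\Delta_k\|_F\le\kappa^{-\beta}$, it follows from (3.8) that
$$\|\Delta_{k+1}\|_F\le C\rho_k\|\Delta_k\|_F+u,$$
where we may take $C\ge1$. With $K$ from (3.4), choose $u$ such that
$$u\,K\,C^K\prod_{k<K}\rho_k=\tfrac\varepsilon2\,\kappa^{-\beta}.$$
By induction, $\|\Delta_k\|_F\le\frac\varepsilon2\kappa^{-\beta}$ for all $k\le K$. The run succeeds, and (3.9) gives the upper bound.

*Lower bound.* If $d=p-1-j$, take $A=\operatorname{diag}(a_*,1)$, and otherwise take $A=\operatorname{diag}(1,a_*)$. We have $b_k(1)=m_k(1)=1$ for all $k$. In both cases, (3.7) shows that the multiplier of the entry $(1,2)$ is
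$$\mu_k=h[m_k(a_*),1]\,b_k(a_*)^d+O\bigl(b_k(a_*)^{d-1}\bigr).$$
By (2.2), the first factor is bounded away from zero. By (3.2), $b_k(a_*)^d\asymp\rho_k$. Hence there is a constant $k_0\ge1$ such that
$$|\mu_k|\ge c\rho_k\ge1\qquad(k\ge k_0). \tag{3.10}$$

Let $E_{k_0}$ have the single nonzero entry $u$ in position $(1,2)$, and let all other $E_k$ vanish. By (3.5), the diagonal of $\hat B_k$ is exact. Lemma 3.1 therefore rules out success before step $K'=\lceil N+T-C\rceil>k_0$. At every step from $K'$ on, the entry $(1,2)$ has modulus at least $u\prod_{k_0\le k<K'}c\rho_k$. Success thus requires
$$u\prod_{k_0\le k<K'}c\rho_k\le\varepsilon\kappa^{1/p},$$
and (3.9) gives the lower bound. ∎

Random perturbations are amplified at the same rate, in the following sense.

**Proposition 3.2.** *Take $\Phi_j$ and the $2\times2$ matrix $A$ of the preceding proof. Let all entries of all $E_k$ be independent and uniformly distributed on $[-u,u]$. There is a constant $\beta'$ such that*
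$$\Pr\bigl(\|\hat B_k-B_k\|_F\le\kappa^{-\beta'}\text{ for all }k\le N\bigr)\le u^{-1}\gamma^{-dN^2/2+CN}.$$

*Proof.* Let $\beta'\ge\beta$, and fix all random entries except the entry $(1,2)$ of $E_{k_0}$. Suppose that two values $e,e'$ of this entry both give runs in the stated event. By (3.8), the difference of the two runs is propagated by operators $D_k+P_k$ with $\|P_k\|\le\kappa^{\beta-\beta'}$.

Take all products over $k_0\le k<\lfloor N\rfloor$ and put $\Pi=\prod\rho_k$. Telescoping gives
$$\Bigl\|\prod(D_k+P_k)-\prod D_k\Bigr\|\le N\kappa^{\beta-\beta'}C^N\Pi .$$
By (3.10), $\prod D_k$ stretches the entry $(1,2)$ by at least $c^N\Pi$, where we may take $c\le1$. Since $N(C/c)^N\le\kappa^{O(1)}$, a sufficiently large constant $\beta'$ makes the displayed bound at most $\frac12c^N\Pi$. The two runs end at distance at most 2, so $|e-e'|\le4/(c^N\Pi)$. The conditional probability of the event is therefore at most $2/(uc^N\Pi)$, and $\Pi=\gamma^{dN^2/2+O(N)}$. ∎

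### 3.3 General Formulas

There are many other realizations of $h$. One can average different orderings, add commutators, or use $A^{-1}$ and $B^{-1}$. Compared with the best $\Phi_j$, all of this can gain a factor of two in the limit, and no more.

**Theorem 3.2.** *Let $h$ be admissible and put*
$$c_*=\frac{\lfloor p/2\rfloor}{4p^2\log_2\gamma}.$$

*(a) Every formula $\Phi$ that realizes $h$ satisfies*
$$\ell_\Phi(\kappa,\varepsilon)\ge c_*(\log_2\kappa)^2-O(\log\kappa\,\log\log\kappa).$$

*(b) For every integer $L\ge2$ there is a formula $\Psi_L$ realizing $h$, inverse-free if $h$ is a polynomial, such that for fixed $\varepsilon$*
$$\ell_{\Psi_L}(\kappa,\varepsilon)\le\frac{L}{L-1}\,c_*(\log_2\kappa)^2+O_\varepsilon(\log\kappa).$$

*Proof.* In this proof, $d=\lfloor p/2\rfloor$.

(a) We first show that the multiplier at the solution must grow at least with exponent $d$. By (3.6), $\mu_\Phi$ is a finite sum $\sum_iU_i(x,a)V_i(y,a')$. Each $U_i$ and $V_i$ is a constant times a product of scalar values of subexpressions. It is therefore a quotient of polynomials whose denominator does not vanish at $(x,x^{-p})$ for $x>0$. Such a denominator vanishes at $(x,x^{-p})$ for only finitely many complex $x$. Thus
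$$W(x,y)=\mu_\Phi(x,x^{-p};y,y^{-p})$$
is a finite sum of products of a rational function of $x$ and a rational function of $y$.

If $a=a'$, the matrix (3.5) commutes with its first argument. This gives the identity of rational functions
$$\mu_\Phi(x,a;y,a)=\frac{x\,h(x^pa)-y\,h(y^pa)}{x-y}.$$
Let $\omega^p=1$, and put $x=\omega y$ and $a=y^{-p}$. We obtain
$$W(y,y)=h(1)+p\,h'(1)=0,\qquad W(\omega y,y)=1\quad(\omega\ne1). \tag{3.11}$$

Because its variables are separated, $W$ has a Laurent expansion $\sum_{r,r'\le R}w_{r,r'}x^ry^{r'}$ that converges whenever $|x|$ and $|y|$ are both large. The constant term of $W(\omega y,y)$ is the finite sum $\sum_rw_{r,-r}\,\omega^r$. Multiplying by $\omega^{-d}$, averaging over $\omega$ and using (3.11), we find
$$\sum_{r\equiv d\ (\mathrm{mod}\ p)}w_{r,-r}=\frac1p\sum_{\omega\ne1}\omega^{-d}=-\frac1p .$$
Every integer congruent to $d$ modulo $p$ has modulus at least $d$. Hence $w_{r,-r}\ne0$ for some $|r|\ge d$. We treat the case $r\ge d$. The other case follows by exchanging $x$ and $y$ and using the entry $(2,1)$ below.

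The coefficient of $x^r$ in the expansion of $W(\cdot,y)$ at infinity is a nonzero rational function of $y$. Fix $y\ge1$ where it does not vanish. Then $W(\cdot,y)$ has a pole of order at least $d$ at infinity, so
$$|W(x,y)|\ge c\,x^d\qquad\text{for all large }x .$$

Now put $x=\gamma^{N/2}=\kappa^{1/(2p)}$ and
$$A=\operatorname{diag}\bigl(\kappa^{-1/2},\,y^{-p},\,\kappa^{-1}\bigr),\qquad k_0=\lceil N/2+2\log_\nu N\rceil .$$
For $k\ge k_0$, (3.2) shows that the first two diagonal entries of $B_k$ equal $x$ and $y$ up to relative errors $O(e^{-cN^2})$. Near $(x,x^{-p})$ and $(y,y^{-p})$, respectively, the numerators and denominators of $U_i$ and $V_i$ and their derivatives are $O(\kappa^C)$. At these points the denominators have modulus at least $\kappa^{-C}$, since they are fixed nonzero Laurent polynomials in $x$ or nonzero constants. As $e^{-cN^2}$ decays faster than any power of $\kappa$, the multiplier of the entry $(1,2)$ satisfies
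$$\mu_k=W(x,y)+O(1),\qquad |\mu_k|\ge c\,\gamma^{dN/2}\ge1\qquad(k\ge k_0).$$

Perturb this entry by $u$ at step $k_0$ and make no other error. The run is described exactly by (3.5) and a scalar third block. Success requires $m_k(\kappa^{-1})\ge(3/4)^p$, and so $k\ge N-C$ by (3.2). It therefore requires
$$u\,\bigl(c\,\gamma^{dN/2}\bigr)^{N/2-O(\log N)}\le\kappa^{1/p}.$$
This gives $\ell\ge\frac d4N^2\log_2\gamma-O(N\log N)$, which is (a).

(b) We add commutators that suppress the growth of an entry until both of its eigenvalues are close to convergence. Put
$$g(m)=h[m,1],\qquad w(m)=g(m)-g(1)\,m^L,\qquad M=B^pA,\qquad Z=AB-BA,$$
and define
$$\Psi_L=\Phi_d+\sum_{i=1}^{p-1-d}w(M)\,B^iZB^{p-i}-\sum_{i=1}^{d}B^{p-i}ZB^i\,w(M).$$
The function $w$ has no pole in $J$, and it is a polynomial if $h$ is. Since $Z$ vanishes on scalars, $\Psi_L$ realizes $h$. Since $\mu_Z=a-a'$,
$$\mu_{\Psi_L}=\mu_{\Phi_d}+w(m)\sum_{i=1}^{p-1-d}\bigl(mt^{i-p}-m't^i\bigr)-w(m')\sum_{i=1}^{d}\bigl(mt^{-i}-m't^{p-i}\bigr).$$
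This is a Laurent polynomial in $t$ with exponents in $[-p,p]$, and its coefficients are Lipschitz functions of $(m,m')\in J^2$. From $w(1)=0$ and (3.7) we obtain
$$\mu_{\Psi_L}=\begin{cases}g(1)\,m^L\sum_{i=1}^{p-1-d}t^i+O(1),& m'=1,\ t\ge c,\\[2pt] g(1)\,m'^L\sum_{i=1}^{d}t^{-i}+O(1),& m=1,\ t\le C.\end{cases} \tag{3.12}$$

Consider eigenvalues $a=\gamma^{-ps}$ and $a'=\gamma^{-ps'}$ with $s\ge s'$. By (3.2), the ratio $\tau=b_k(a)/b_k(a')$ satisfies
$$c\le\tau\le C\min\bigl(\gamma^{\min(k,s)},\gamma^{(k-s')_+}\bigr).$$
Replacing $m_k(a')$ by 1 changes either of the two multipliers of this pair by at most
$$C\gamma^{p(k-s')_+}\exp(-c\,\nu^{k-s'})\le C.$$
Since $p-1-d\le d$, it follows from (3.12) and (3.2) that both multipliers have modulus at most $C\gamma^{\lambda_k}$, where
$$\lambda_k=\bigl(d\min(k,s)-pL(s-k)_+\bigr)_+ .$$

Put $\eta=L/(L-1)$ and $\alpha=d\eta/4$. We have $\lambda_k\le d\min(k,s)$, and $\lambda_k=0$ for $k\le s/\eta$. Hence, for $k\le k'$,
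$$\sum_{i=k}^{k'-1}\lambda_i\le ds\,(k'-s/\eta)_+\le\alpha k'^2,\qquad \sum_{i=k}^{k'-1}\lambda_i\le\frac d2\,(k'^2-k^2)\le2\alpha(k'^2-k^2).$$
Both bounds are independent of the pair. For fixed $\varepsilon$, the integer in (3.4) is $K=N+O(1)$, so $C^K\le\kappa^\beta$ after increasing $\beta$. Thus, for $k\le k'\le K$,
$$\|D_{k'-1}\cdots D_k\|\le\kappa^\beta\min\bigl(\gamma^{\alpha k'^2},\ \gamma^{2\alpha(k'^2-k^2)}\bigr). \tag{3.13}$$

It remains to control the nonlinear terms, which mix different entries. As long as $\|\Delta_k\|_F\le\kappa^{-\beta}$, (3.8) gives
$$\Delta_{k+1}=D_k\Delta_k+H_k+E_{k+1},\qquad\|H_k\|_F\le\kappa^\beta\|\Delta_k\|_F^2 .$$
Choose
$$\zeta=\frac{\varepsilon}{2K\kappa^{2\beta}},\qquad u=\frac{\zeta\,\gamma^{-\alpha K^2}}{2K\kappa^\beta}.$$
We claim that $\|\Delta_k\|_F\le\zeta\gamma^{\alpha(k^2-K^2)}$ for all $k\le K$. This holds for $k=0$. Suppose that it holds for all $k<k'$, where $k'\le K$, and solve the recursion for $\Delta_{k'}$. By the first bound in (3.13), the $E_k$ contribute at most
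$$K\kappa^\beta\gamma^{\alpha k'^2}u=\tfrac12\zeta\gamma^{\alpha(k'^2-K^2)}.$$
By the second bound, the $H_k$ contribute at most
$$\sum_{k<k'}\kappa^{2\beta}\gamma^{2\alpha(k'^2-k^2)}\,\zeta^2\gamma^{2\alpha(k^2-K^2)}\le K\kappa^{2\beta}\zeta^2\gamma^{2\alpha(k'^2-K^2)}\le\tfrac12\zeta\gamma^{\alpha(k'^2-K^2)}.$$
This proves the claim. In particular $\|\Delta_K\|_F\le\varepsilon/2$, and the run succeeds. Finally, $\log_2(1/u)=\alpha N^2\log_2\gamma+O(N)$, which is (b). ∎

### 3.4 A Damped Iteration

Theorem 3.2(a) assumes that the same formula is used in every step. One varying scalar is enough to escape its conclusion. We use the Schulz correction $Y-YAY$ for $Y=B_k^p$, and add a geometrically decreasing multiple of it to $B_k$.

**Theorem 3.3.** *Let $h=h_{p,2}$, so that $\gamma=1+1/p$ and $\nu=2$, and let $j,d$ be as in Theorem 3.1. Given $\kappa$, start at $B_0=I$ and perform the steps*
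$$B_{k+1}=B_k+\frac{1}{p\,\gamma^{(p-1)k}}\bigl(B_k^p-B_k^pAB_k^p\bigr),\qquad 0\le k<\lceil N\rceil. \tag{3.14}$$
*Then continue with $\Phi_j$. Let each step be perturbed as in Definition 2.3. For every symmetric $A$ with spectrum in $[1/\kappa,1]$, every run succeeds within $N+T+O(1)$ steps, provided that*
$$\ell\ge\log_2\frac1\varepsilon+\frac dp\,T\log_2\kappa+C(\log\kappa+T).$$

*Remark 3.3.* This is (3.1) without its quadratic term. A step of (3.14) forms $B_k^p$ and two further products, just as (1.1) does for $q=2$. By Lemma 3.1, the number of steps exceeds the worst-case number for that iteration by at most a constant.

*Proof.* Let $b_k$ now denote the scalar iterates of (3.14) for $a=\gamma^{-ps}$, where $0\le s\le N$. Put $m_k=b_k^pa$, $z_k=b_k/\gamma^k$ and $v_k=a\gamma^{pk}$, so that $m_k=v_kz_k^p$. Then
$$b_{k+1}=b_k\Bigl(1+\tfrac1p\,z_k^{p-1}(1-m_k)\Bigr).$$
By induction, $0<z_k\le1$ and $m_k\le m_{k+1}\le m_ke^{1-m_k}\le1$. Moreover,
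$$(p+1)(1-z_{k+1})=p(1-z_k)+(1-z_k^p)+z_k^pm_k\le2p(1-z_k)+v_k .$$
If $1-z_k\le v_k/2$, this gives $1-z_{k+1}\le v_k\le v_{k+1}/2$, because $\gamma^p\ge2$. As $z_0=1$, the inequality $1-z_k\le v_k/2$ holds throughout.

At $k=\lfloor s\rfloor$ we have $e^{-1}<v_k\le1$. Hence $z_k\ge1/2$ and $m_k\ge2^{-p}e^{-1}$. By monotonicity, all eigenvalues of $B_k^pA$ lie in $[2^{-p}e^{-1},1]$ at the end of (3.14). Applying (3.2) to these starting values, we see that $T+O(1)$ exact steps of $\Phi_j$ reduce the relative error to $\varepsilon/2$. In both phases, the eigenvalues of $B_k$ lie in $[1,\kappa^{1/p}]$.

By (3.6), the multiplier of (3.14) is
$$1+\frac{\sum_{i=0}^{p-1}x^iy^{p-1-i}}{p\,\gamma^{(p-1)k}}\,(1-m-m').$$
It lies in $[0,2]$, since $0<x,y\le\gamma^k$ and $0<m,m'\le1$. In the second phase, (3.7) bounds the multipliers by $C\kappa^{d/p}$. All steps are polynomials of bounded degree with bounded coefficients, so (3.8) holds. The induction in the upper bound of Theorem 3.1 now shows that the run succeeds if
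$$u\,(N+T+C)\,3^{\lceil N\rceil}\bigl(C\kappa^{d/p}\bigr)^{T+C}\le\tfrac\varepsilon2\,\kappa^{-\beta}.$$
Taking logarithms completes the proof. ∎

## 4 Comparison with Numerical Results

We return to the data of [2, Table 8] for $p=4$. What follows is a heuristic evaluation of (3.7). It involves no new matrix experiments and is not used in any proof.

Take $j=0$, $a'=1$ and $a\to0$. With $t=\gamma^k$, the multiplier becomes
$$\mu_k=1-(\gamma-1)(t+t^2+t^3).$$
An off-diagonal error $e$ in $B_k$ changes the residual $I-B_k^4A$ by $e\,(1+t+t^2+t^3)$. A single error of size $u=2^{-53}$ can therefore contribute
$$S_k=u\,(1+t+t^2+t^3)\max_{1\le i\le k}\prod_{i\le i'<k}|\mu_{i'}|$$
to the $k$-th residual.

For $q=2$ we find $S_{11}\approx1.8\cdot10^{-2}$ and $S_{12}\approx15$. For $q=6$ we find $S_4\approx1.8\cdot10^{-5}$ and $S_5\approx4.3$. The last usable iterates should thus be $B_{11}$ and $B_4$, independently of $\kappa$. If the spectrum extends from $1/\kappa$ to 1, their errors should be close to $\kappa^{1/4}-\gamma^k$.

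The limit $a\to0$ is appropriate when $\gamma^{4k}\ll\kappa$, which holds for three of the reported runs.

| $\kappa$ | $q$ | predicted steps | reported steps | predicted error | reported error |
|---|---|---|---|---|---|
| $10^6$ | 2 | 11 | 11 | 20.0 | 20.0 |
| $10^9$ | 2 | 11 | 11 | 166 | 166 |
| $10^9$ | 6 | 4 | 4 | 152 | 152 |

The influence of $q$ has a simple interpretation. The amplification in one step is governed by the current condition number of $B_k$, which has to rise from 1 to $\kappa^{1/p}$. A larger $q$ crosses this range in fewer steps, so fewer large factors accumulate. This is the origin of the denominator $\log_2\gamma$ in (3.1).

## 5 Conclusion

For $p\ge2$ and admissible scalar iterations started at the identity, the usual uncoupled formulas for $A^{-1/p}$ need $\Theta((\log\kappa)^2)$ bits to reach a fixed accuracy under worst-case perturbations. We determined the leading coefficient, including its dependence on the order of expansion and on the order of the factors. Over all fixed formulas built from sums, products and inverses, its infimum is $\lfloor p/2\rfloor/(4p^2\log_2\gamma)$. For odd $p$, this is one quarter of the coefficient of (1.1). The damped iteration (3.14) lowers the requirement to $O(\log\kappa)$ bits and still carries only one matrix from step to step.
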